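\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}

\title{A short proof of the Riccati reformulation of KYP semi-definite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gramlich, Holicki, Scherer and Ebenbauer showed that the Lyapunov matrix of a Kalman-Yakubovich-Popov semi-definite program (KYP-SDP) may be replaced by the anti-stabilizing solution of a Riccati equation, even when that matrix is constrained to be positive definite. Their proof takes the existence and maximality of this solution from the KYP Lemma and from the theory of Riccati inequalities. We give a short proof that needs only Schur complements, Lyapunov equations and the existence of a minimum on a compact set. After a shift and an inversion of the unknown, the required solution is the element of least trace in a closed set that visibly contains all large multiples of the identity. The convexity and barrier properties behind their solver follow as well.
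\end{abstract}

\section{Introduction}

Write $\bbS^n$ for the real symmetric $n\times n$ matrices. This note concerns the semi-definite program
\begin{subequations}\label{eq:sdp}
\begin{align}
&\minimize_{\lambda\in\bbR^p,\,P\in\bbS^n}~~c^\top\lambda-\trace(\Sigma P)\\
&\mathrm{s.t.}~~L(P,\lambda):=
\begin{pmatrix}
A^\top P+PA+Q & PB+S\\
(PB+S)^\top & R
\end{pmatrix}\prec0,\label{eq:lmi}\\
&\phantom{\mathrm{s.t.}}~~N\succ0,\quad P\succ0 .
\end{align}
\end{subequations}
The matrices $Q\in\bbS^n$, $S\in\bbR^{n\times m}$, $R\in\bbS^m$ and $N\in\bbS^r$ depend affinely on $\lambda$, while $A\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, $c\in\bbR^p$ and $\Sigma\in\bbS^n$ are constant. Throughout, $(A,B)$ is controllable and $\Sigma\succeq0$. Such programs arise in robust controller synthesis, where the entries of $P$ usually make up most of the unknowns.

Building on Kao and Megretski \cite{KM}, Gramlich, Holicki, Scherer and Ebenbauer \cite{GHSE} obtain a fast solver for \eqref{eq:sdp} by eliminating $P$ through a Riccati equation. Their main theorem says that nothing is lost in this elimination. Its difficult part is the classical fact that a solvable strict Riccati inequality yields an anti-stabilizing solution of the Riccati equation. In \cite{GHSE}, this fact and the maximality of the solution are quoted from \cite{SchererNotes,Scherer91}.

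Several routes to such existence results are known. One constructs the solution as the value of an optimal control problem \cite{Willems}. Another uses the Hamiltonian matrix \cite{Potter,LR}; it has to exclude imaginary eigenvalues, count the dimension of a spectral subspace, and show that this subspace is the graph of a symmetric matrix. A third optimizes a linear function over the matrix inequality and invokes strong duality and complementary slackness \cite{YZZ,BV}. For the regulator equation, there is also a recent proof by nonlinear Perron-Frobenius theory \cite{WL}.

The most elementary route we know, and the one closest to ours, is Kleinman's Newton iteration \cite{Kleinman}, as used in \cite{GLR,RV} and recently, for stochastic systems, in \cite{AR}. It starts from a stabilizing feedback, proves stability and monotonicity of the iterates by induction, and passes to the limit. A further argument must then keep the limiting closed loop away from the imaginary axis.

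Our proof exploits the strictness of \eqref{eq:lmi} at the outset. Given a strict solution $P$, we seek the Riccati solution as $P+Y^{-1}$. The equation for $Y$ has a positive definite quadratic coefficient, so that large multiples of $I$ are supersolutions and every positive semi-definite supersolution has an anti-stable linearization. A supersolution of least trace must then be a solution. This removes the initial feedback, the iteration and the analysis of its limit, and it does not call for duality in their place.

The individual devices are familiar. Inverting a difference of Riccati solutions is classical and occurs in \cite[Lemma~4.3]{GHSE}, our descent direction is Kleinman's, and taking a least supersolution is the idea of Perron's method. The contribution is the proof that results from combining them; the statements are known.

\section{Problem statement}

Call a real square matrix \emph{anti-stable} if all its eigenvalues have positive real part. For $\lambda$ with $R\prec0$, put
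\begin{align*}
F(P,\lambda)&:=A^\top P+PA+Q-(PB+S)R^{-1}(PB+S)^\top,\\
A_P&:=A-BR^{-1}(PB+S)^\top .
\end{align*}
A solution $P\in\bbS^n$ of $F(P,\lambda)=0$ is \emph{anti-stabilizing} if $A_P$ is anti-stable, and \emph{stabilizing} if $-A_P$ is. Let $\calD$ consist of those $\lambda$ for which $R\prec0$ and an anti-stabilizing solution exists. That solution is unique by Lemma~\ref{lem:max} below and is denoted by $P_+(\lambda)$. The reduced program of \cite{GHSE} reads
\begin{equation}\label{eq:red}
\begin{aligned}
\minimize_{\lambda\in\calD}~~&c^\top\lambda-\trace(\Sigma P_+(\lambda))\\
\mathrm{s.t.}~~&N(\lambda)\succ0,\quad P_+(\lambda)\succ0 .
\end{aligned}
\end{equation}
Optimal values are understood as infima in $[-\infty,\infty]$. Our goal is the following result, which Section~\ref{sec:equiv} establishes without any condition on the spectrum of $A$.

\begin{theorem}[{\cite[Theorem~2.2]{GHSE}}]\label{thm:main}
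A vector $\lambda$ is feasible for \eqref{eq:red} exactly when $(\lambda,P)$ is feasible for \eqref{eq:sdp} for some $P\in\bbS^n$. The two programs have the same optimal value.
\end{theorem}

\section{Equivalence of the two programs}\label{sec:equiv}

Taking a Schur complement gives
\begin{equation}\label{eq:schur}
L(P,\lambda)\prec0\iff R\prec0\ \text{ and }\ F(P,\lambda)\prec0 .
\end{equation}
For the two lemmas of this section, fix $\lambda$ with $R\prec0$ and omit it from the notation. With $G:=-BR^{-1}B^\top\succeq0$, multiplying out shows that $A_{P+X}=A_P+GX$ and
\begin{equation}\label{eq:shift}
F(P+X)=F(P)+A_P^\top X+XA_P+XGX
\end{equation}
for $P,X\in\bbS^n$. We also recall the two basic facts on Lyapunov equations.
\begin{itemize}
\item[(L1)] If $Y\succ0$ and $EY+YE^\top\succ0$, then $E$ is anti-stable. Indeed, $E^\top w=\mu w$ implies
\begin{equation}\label{eq:eig}
w^*(EY+YE^\top)w=2\operatorname{Re}(\mu)\,w^*Yw .
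\end{equation}
\item[(L2)] If $E$ is anti-stable, then $EH+HE^\top=C$ has the unique solution $H=\int_0^\infty e^{-Es}Ce^{-E^\top s}\,ds$. In particular, $C\succeq0$ implies $H\succeq0$.
\end{itemize}

The first lemma contains the difficulty of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:exist}
If $F(P)\prec0$, then there is an anti-stabilizing solution $P_+\succ P$.
\end{lemma}

\begin{proof}
Let $W:=-F(P)\succ0$ and define
\begin{align*}
T(Y)&:=YWY-A_PY-YA_P^\top-G,\\
\calY&:=\{Y\in\bbS^n: Y\succeq0,\ T(Y)\succeq0\}.
\end{align*}
The set $\calY$ is closed, and it contains $sI$ for large $s$ because $W\succ0$. Since the trace has compact sublevel sets on the positive semi-definite cone, we may choose $Y\in\calY$ of least trace.

\emph{1) $Y$ is positive definite.} If $Yv=0$, then
\[
0\le v^\top T(Y)v=-v^\top Gv\le0 .
\]
Hence $B^\top v=0$ and $0=T(Y)v=-YA^\top v$. So $\ker Y$ is an $A^\top$-invariant subspace of $\ker B^\top$, and by controllability it is zero.

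\emph{2) $Y$ solves $T(Y)=0$.} The matrix $E:=YW-A_P$ is anti-stable by (L1), since
\begin{equation}\label{eq:E}
EY+YE^\top=T(Y)+YWY+G\succ0 .
\end{equation}
By (L2), some $H\succeq0$ satisfies $EH+HE^\top=T(Y)$. For small $\varepsilon>0$ we have $Y-\varepsilon H\succ0$ and
\begin{align*}
T(Y-\varepsilon H)&=T(Y)-\varepsilon(EH+HE^\top)+\varepsilon^2HWH\\
&=(1-\varepsilon)T(Y)+\varepsilon^2HWH\succeq0 .
\end{align*}
Thus $Y-\varepsilon H\in\calY$. Minimality of the trace forces $H=0$, and so $T(Y)=0$.

\emph{3) $P_+:=P+Y^{-1}$ is as claimed.} By \eqref{eq:shift}, we have $YF(P_+)Y=-T(Y)=0$. Moreover,
\[
A_{P_+}Y=A_PY+G=YWY-YA_P^\top=YE^\top ,
\]
so $A_{P_+}$ is similar to the anti-stable matrix $E^\top$.
\end{proof}

The second lemma is standard. Its last assertion is proved by the same perturbation as in \cite[Lemma~4.1]{GHSE}.

\begin{lemma}\label{lem:max}
Let $P_+$ be an anti-stabilizing solution. Then $F(P)\preceq0$ implies $P\preceq P_+$; in particular, $P_+$ is unique. Furthermore, $P_+$ is a limit of matrices $P$ with $F(P)\prec0$.
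\end{lemma}

\begin{proof}
Write $A_+:=A_{P_+}$. By \eqref{eq:shift}, the difference $X:=P_+-P$ satisfies
\[
A_+^\top X+XA_+=XGX-F(P)\succeq0 ,
\]
so $X\succeq0$ by (L2). Two anti-stabilizing solutions therefore dominate each other and are equal. Finally, let $H$ solve $A_+^\top H+HA_+=I$. Then \eqref{eq:shift} gives $F(P_+-\varepsilon H)=-\varepsilon I+\varepsilon^2HGH\prec0$ for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $(\lambda,P)$ is feasible for \eqref{eq:sdp}. By \eqref{eq:schur} and Lemma~\ref{lem:exist}, $\lambda\in\calD$ and $P_+(\lambda)\succ P\succ0$. So $\lambda$ is feasible for \eqref{eq:red}, and its cost does not exceed that of $(\lambda,P)$ because $\Sigma\succeq0$.

Conversely, suppose that $\lambda$ is feasible for \eqref{eq:red}. Lemma~\ref{lem:max} and \eqref{eq:schur} provide $P_k\to P_+(\lambda)\succ0$ with $L(P_k,\lambda)\prec0$. For large $k$, the pairs $(\lambda,P_k)$ are feasible for \eqref{eq:sdp}, and their costs converge to the cost of $\lambda$.
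\end{proof}

\begin{remark}[A fixed point variant]
If Brouwer's theorem is admitted, the descent step in Lemma~\ref{lem:exist} can be dropped too. In the variable $Z=W^{1/2}YW^{1/2}$ we have $W^{1/2}T(Y)W^{1/2}=Z^2-K(Z)$ with $K:\bbS^n\to\bbS^n$ affine. Apply $\varphi(s)=\sqrt{\max(s,0)}$ to symmetric matrices through their eigenvalues. The continuous map $Z\mapsto\varphi(K(Z))$ grows at most like $\|Z\|^{1/2}$, so it sends a large ball into itself and has a fixed point. At this point,
\[
Z\succeq0,\quad Z^2-K(Z)\succeq0,\quad Z\,(Z^2-K(Z))=0 .
\]
Step 1 applies to every element of $\calY$, so $Z$ is invertible and $T(Y)=0$. Then \eqref{eq:E} and Step 3 finish the proof. For Lyapunov equations, a different application of Brouwer's theorem is due to Pates \cite{Pates}.
\end{remark}

\section{Convexity and the barrier function}

The proof of Theorem~\ref{thm:main} is complete. We now show that the same two lemmas yield the convexity and barrier properties needed by the solver in \cite{GHSE}.

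By \eqref{eq:schur} and Lemmas~\ref{lem:exist} and~\ref{lem:max}, the set $\calD$ is the projection of $\{(P,\lambda):L(P,\lambda)\prec0\}$ onto $\lambda$. It is therefore open and convex. By Theorem~\ref{thm:main}, so is the feasible set $\calF$ of \eqref{eq:red}.

The substitution $(A,B,P)\to(-A,-B,-P)$ preserves $L$, $F$ and controllability, hence also $\calD$, and it changes the sign of $A_P$. Thus each $\lambda\in\calD$ has a unique stabilizing solution $P_-(\lambda)$, and $-P_-$ is the anti-stabilizing solution for $(-A,-B)$. Lemma~\ref{lem:exist} gives $P_-\prec P\prec P_+$ for any $P$ with $F(P,\lambda)\prec0$, so that $\Delta:=P_+-P_-\succ0$. For $t>0$ and $\lambda\in\calF$, the function minimized in \cite{GHSE} can be written as
\begin{align*}
v_t(\lambda)&:=t\big(c^\top\lambda-\trace(\Sigma P_+(\lambda))\big)-\log\det M(\lambda),\\
M&:=\diag(N,\,-R,\,P_+,\,\Delta)\succ0 .
\end{align*}

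\begin{lemma}[{cf.\ \cite[Lemma~4.2]{GHSE}}]\label{lem:conc}
The maps $P_+$ and $-P_-$ are concave on $\calD$ in the semi-definite order. Consequently, $M$ is concave and $v_t$ is convex on $\calF$.
\end{lemma}

\begin{proof}
We follow \cite{GHSE}. When $R\prec0$, the conditions $L\preceq0$ and $F\preceq0$ are equivalent. As $L$ is affine, any convex combination $(P,\lambda)$ of points on the graph of $P_+$ satisfies $F(P,\lambda)\preceq0$, and so $P\preceq P_+(\lambda)$ by Lemma~\ref{lem:max}. The substitution above transfers this to $-P_-$. It remains to note that $\log\det$ and $\trace(\Sigma\,\cdot)$ are concave and non-decreasing.
\end{proof}

Concavity also bounds $M$ near the boundary of $\calF$. This replaces the perturbed Riccati equations used in \cite{GHSE} to prove the next theorem. The eigenvector argument at the end is theirs.

\begin{theorem}[{\cite[Theorem~4.4]{GHSE}}]
Let $t>0$. If $\lambda_k\in\calF$ converges to a boundary point $\bar\lambda$ of $\calF$, then $v_t(\lambda_k)\to\infty$.
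\end{theorem}

\begin{proof}
Fix $\lambda^\circ\in\calF$. Since $\calF$ is open and $(\lambda_k)$ is bounded, there is $\alpha\in(0,1)$ with $\nu_k:=(\lambda^\circ-\alpha\lambda_k)/(1-\alpha)\in\calF$ for all $k$. By Lemma~\ref{lem:conc},
\[
0\prec\alpha M(\lambda_k)\preceq\alpha M(\lambda_k)+(1-\alpha)M(\nu_k)\preceq M(\lambda^\circ).
\]
So $M(\lambda_k)$ is bounded, and with it the cost term of $v_t(\lambda_k)$.

If the claim fails, then along a subsequence $M(\lambda_k)$ converges and $\det M(\lambda_k)$ stays away from zero. The limit $\diag(N(\bar\lambda),-R(\bar\lambda),\bar P,\bar\Delta)$ is thus positive definite. By continuity, $\bar P$ and $\bar P-\bar\Delta$ solve $F(\cdot,\bar\lambda)=0$, and \eqref{eq:shift} at $\bar\lambda$ gives
\[
A_{\bar P}\bar\Delta^{-1}+\bar\Delta^{-1}A_{\bar P}^\top=G .
\]
An eigenvector $w$ of $A_{\bar P}^\top$ with $B^\top w=0$ would be an eigenvector of $A^\top$ in $\ker B^\top$, which controllability forbids. Hence $w^*Gw>0$ for every eigenvector, and $A_{\bar P}$ is anti-stable by \eqref{eq:eig}. It follows that $\bar\lambda\in\calD$ and $P_+(\bar\lambda)=\bar P\succ0$, so $\bar\lambda\in\calF$. This is impossible for a boundary point of an open set.
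\end{proof}

\section{Conclusion}

The equivalence of a KYP-SDP and its Riccati reformulation follows from one trace minimization, the expansion \eqref{eq:shift} and Lyapunov's theorem. Controllability enters that proof once, to show that the minimizer is invertible. The savings over the classical existence proofs come from the strict inequality \eqref{eq:lmi}, which makes $W$ positive definite. Non-strict inequalities, which the classical theory also covers, are outside the scope of this argument and are not needed for Theorem~\ref{thm:main}.

\end{document}
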